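\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\usepackage{thmtools,thm-restate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Poi}{\mathrm{Poi}}

\begin{document}
\title{The sample complexity of learning monotone distributions on the Boolean cube can be determined up to a constant factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Call a distribution on $\{0,1\}^n$ \textbf{monotone} when no point is more likely than a point above it. Rubinfeld and Vasilyan showed that $2^{n-\Theta_\eps(n^{1/5})}$ samples suffice to learn such a distribution to total variation error $\eps$. We determine the sample complexity of this task up to a universal constant factor, simultaneously for all $n$ and all $\eps$ below an absolute constant. It is
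\[
\Theta\left(2^{nH\left(\frac12-\frac{\eps}{1+\eps^2}\right)}\left(\frac{1}{\eps(1+\eps\sqrt n)^3}+\frac{1}{\eps^2(1+\eps\sqrt n)^5}\right)\right),
\]
where $H$ is the binary entropy function. There are three regimes, with transitions at $\eps=n^{-1/2}$ and $\eps=n^{-1/3}$.

The upper bound is information-theoretic. It rests on a structural lemma that limits the variance of a random monotone distribution. As consequences, we find the exact threshold on $\eps$ for learning with $o(2^n)$ samples, and the sample complexity of learning unate distributions.
\end{abstract}

\section{Introduction}

\subsection{Learning Monotone Distributions}

Without assumptions, learning a distribution takes a number of samples proportional to the size of its domain. Monotonicity is one of the oldest assumptions used to do better. On a totally ordered domain it makes the sample complexity logarithmic \cite{Birge}, and similar savings hold on grids whose side is long compared with the dimension \cite{ADK}. This paper is about the opposite extreme.

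\begin{definition}
A distribution $\rho$ on $\{0,1\}^n$ is \textbf{monotone} if $\rho(x)\le\rho(x')$ for every pair with $x_i\le x'_i$ in all coordinates. We write $N^*(n,\eps)$ for the least number of samples from which some learner, for every monotone $\rho$, outputs with probability at least $2/3$ a distribution $\hat\rho$ with $\TV(\rho,\hat\rho)\le\eps$.
\end{definition}

Rubinfeld and Vasilyan \cite{RV} proved that $N^*(n,\eps)\le 2^{n-\Theta_\eps(n^{1/5})}$, by extending a structural lemma of \cite{BHST} from Boolean functions to distributions. They also deduced from \cite{RS} a lower bound of $\Omega(2^{0.15n})$ for small constant $\eps$. We know of no better published bounds. For the related task of testing monotonicity, \cite{AGPRY} proved a lower bound of $2^{(1-\Theta(\sqrt\eps)-o(1))n}$.

We close the gap for learning. Throughout, let
\[
\kappa=\frac12-\frac{\eps}{1+\eps^2},\qquad s=\eps\sqrt n,\qquad
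N_0(n,\eps)=2^{nH(\kappa)}\left(\frac1{\eps(1+s)^3}+\frac1{\eps^2(1+s)^5}\right).
\]
In the two theorems below, $\eps_0>0$ and the implied constants are absolute.

\begin{restatable}{theorem}{upperthm}\label{thm:upper}
For all $n\ge1$ and $0<\eps\le\eps_0$ there is a learner that draws $O(N_0(n,\eps))$ samples from an unknown monotone distribution $\rho$ on $\{0,1\}^n$ and, with probability at least $3/4$, outputs a distribution $\hat\rho$ with $\TV(\rho,\hat\rho)\le\eps$.
\end{restatable}

\begin{restatable}{theorem}{lowerthm}\label{thm:lower}
For all $n\ge1$ and $0<\eps\le\eps_0$ we have $N^*(n,\eps)=\Omega(N_0(n,\eps))$.
\end{restatable}

Written out by regime,
\[
N^*(n,\eps)=\begin{cases}
\Theta\big(2^n/\eps^2\big)&\text{if }\eps\le n^{-1/2},\\[2pt]
\Theta\big(2^{nH(\kappa)}/(\eps^7n^{5/2})\big)&\text{if }n^{-1/2}\le\eps\le n^{-1/3},\\[2pt]
\Theta\big(2^{nH(\kappa)}/(\eps^4n^{3/2})\big)&\text{if }n^{-1/3}\le\eps\le\eps_0.
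\end{cases}
\]
For fixed $\eps$ the saving over the domain size thus grows from $2^{\Theta_\eps(n^{1/5})}$ to $2^{\Theta(\eps^2n)}$. The theorems identify both the exponent and the polynomial factor in front of it, and they allow $\eps$ to depend on $n$ in any way.

\begin{remark}
Our learner is obtained through the minimax theorem. Unlike \cite{RV}, we give no bound on the running time. We have not optimized any constant. For $\eps>\eps_0$ we obtain only the upper bound $N^*(n,\eps)\le N^*(n,\eps_0)=O(2^{(1-\Omega(1))n})$.
\end{remark}

\subsection{Consequences}

\subsubsection{The threshold for sublinear learning}
We can say exactly which accuracies are attainable with a sublinear number of samples. The exponent alone would not decide this.

\begin{corollary}\label{cor:threshold}
Let $\eps=\eps(n)\le\eps_0$. Then $N^*(n,\eps)=o(2^n)$ if and only if $2\eps^2n-\ln n+\frac72\ln\ln n\to+\infty$.
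\end{corollary}

\subsubsection{Learning unate distributions}
A distribution is \textbf{unate} if it becomes monotone after some unknown set of coordinates is negated. Testing problems for this class were studied in \cite{LNQR}.

\begin{corollary}\label{cor:unate}
For $\eps\le\eps_0$, learning unate distributions on $\{0,1\}^n$ to error $\eps$ takes $\Theta(N_0(n,\eps))$ samples.
\end{corollary}

\subsection{Technical overview}

From now on we identify a point with its set of \emph{zero} coordinates. So $x\subseteq[n]$, the \textbf{level} of $x$ is $|x|$, and a function $\rho$ is monotone when $x\subseteq x'$ implies $\rho(x)\ge\rho(x')$. Put
\[
k=\kappa n,\qquad \tau=\frac{1-\eps}2,\qquad W=\frac{2^{nH(\kappa)}}s,\qquad r(x)=\eps(|x|-k).
\]
We write $r_+$ and $r_-$ for the positive and negative parts of $r$. When $s\ge1$, there are $\Theta(W)$ points below level $k$.

The guiding example is the uniform distribution on all points below level $k$ together with a random $\tau$-fraction of level $k$. A learner that knows nothing about the random subset has error about $\eps$. Moving the boundary by $1/\eps$ levels changes the number of points by a constant factor, but changes the error by only $\Theta(1/(\eps n))$. To find the sample complexity up to a constant, we must therefore control the error up to an additive $O(1/(\eps n))$. Selecting a hypothesis from a cover, which loses a constant factor in the error, is far too coarse for this.

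\subsubsection{Structural results}

Our structural lemma concerns a \emph{random} monotone distribution, which should be thought of as a draw from a posterior. Let $\M$ be the finite set of monotone distributions whose values are multiples of $2^{-10n}$. An \textbf{ensemble} is a random element $\rho$ of $\M$. For $\lambda>0$ define
\[
a_\lambda(x)=\Pr[\rho(x)>\lambda],\qquad F_\lambda(x)=\mathbf 1_{\rho(x)>\lambda}-a_\lambda(x),\qquad v_\lambda(x)=a_\lambda(x)(1-a_\lambda(x)).
\]
We regard $F$ as a random vector with norm $\|F\|^2=\int_0^\infty\sum_xF_\lambda(x)^2\,d\lambda$. Let
\[
g(x)=\int_0^\infty v_\lambda(x)\,d\lambda,\qquad V=\sum_xg(x)=\E\|F\|^2,
\]
\[
y(z)=\big\|\E[F\rho(z)]\big\|^2,\qquad Y=W^{1/3}\Big(\sum_z\sqrt{y(z)}\Big)^{2/3}.
\]
The \textbf{variance} $V$ is the expected total variation distance between two independent draws from the ensemble. It therefore bounds the expected error of the estimate $\E\rho$. The quantity $Y$ measures the value of one more sample, which lowers $V$ by at least $Y^3/W$ in expectation.

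A \textbf{question} is a function $\chi$ of $\rho$ with at most $2^{11n}$ possible values. Its \textbf{gain} is $\E\|\E[F\mid\chi]\|^2$. This equals the expected decrease in $V$ when we condition on the answer.

\begin{definition}
Let $D=W/n^{200}$. An ensemble is \textbf{stable} if (i) for each $x$, either $\rho(x)$ is constant or $\rho(x)\le1/D$ always, and (ii) every question has gain at most $1/D$.
\end{definition}

\begin{restatable}[Main Structural Lemma]{lemma}{mainlemma}\label{lem:main}
Let $\eps\le\eps_0$ and let $s$ exceed a sufficiently large absolute constant. Then every stable ensemble satisfies
\[
V\le\eps+O\left(\frac1{\eps n}+\frac Yn+\frac1{s^2}\sum_xg(x)\,r_-(x)\right).
\]
\end{restatable}

The proof starts from a random-chain argument in the style of Lubell \cite{Lubell}. It gives the leading term $\eps$, plus the covariances along the edges of the cube. We bound these by spectral methods. Stability alone would lose a factor $\log n$ in the error term, which becomes a power of $n$ in the sample complexity. To avoid this, we show that in a nearly extremal ensemble each $\rho(z)$ is close to a two-valued random variable. Correlations between level sets are then visible in the samples, and can be charged to $Y$.

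\subsubsection{Algorithmic ideas}

\paragraph{Averaging posteriors.}
By the minimax theorem we may assume that $\rho$ comes from a known prior. The learner averages its posterior means over time, following Yang and Barron \cite{YB}. In the analysis only, we make the posterior stable by answering questions of large gain. Conditioning against a variance potential, and passing from global to local correlation through the spectrum, are ideas from pinning and correlation rounding \cite{Montanari,BRS,RT}. The answers carry so little information that they barely move the posterior mean.

\paragraph{Correcting the mean.}
To cancel the last term of Lemma \ref{lem:main}, the learner draws fresh samples. At each point slightly below level $k$, it moves its estimate up or down according to how often that point appears. The size of the move depends on a second moment, which the learner obtains from collisions.

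\paragraph{Conditioning on failure.}
We cannot afford Markov's inequality to pass from expected error to error with probability $3/4$. Instead we condition on the event that the learner fails, and show that the expected error is still small, which is a contradiction.

\section{Preliminaries}

We write $A\lesssim B$ for $A=O(B)$ and $A\asymp B$ for $A=\Theta(B)$, always with absolute constants. We assume $\eps\le1/10$ throughout. Note that $\eps/s^2=1/(\eps n)$. Integrals in $\lambda$ run over $(0,\infty)$, and $\|\cdot\|_2$ is the Euclidean norm of a vector indexed by the cube. Since $\int\sum_x\mathbf 1_{\rho(x)>\lambda}\,d\lambda=1$, every ensemble has $\|F\|\le2$ and $V\le1$.

\begin{definition}
A point is \textbf{central} if $n/4\le|x|\le3n/4$. The \textbf{window} is $\K=\{x:0<r_-(x)\le\sqrt s\}$. We set $\omega(x)=\min\{1/2,\ r_+(x)/s^2\}$, and
\[
w_j=\binom nj,\qquad B_j=\sum_{i\le j}w_i,\qquad \eps_j=\frac{\sqrt{B_j}-\sqrt{B_{j-1}}}{\sqrt{B_j}+\sqrt{B_{j-1}}}=\frac{w_j}{(\sqrt{B_j}+\sqrt{B_{j-1}})^2}.
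\]
\end{definition}

When $s\ge1$, the window lies between levels $k-\eps n$ and $k$, so its points are central.

\begin{definition}
For large $n$ and central $x$, let $L(x)$ consist of the subsets of $x$ on level $|x|-1000$, and $U(x)$ of the supersets on level $|x|+1000$. For a function $p$, let $\Delta[p](x)$ be the average of $p$ on $L(x)$ minus its average on $U(x)$.
\end{definition}

The operator $\Delta$ is linear, and $\Delta[p]\ge0$ for monotone $p$. Since $w_{j\pm1000}\asymp w_j$ on central levels,
\begin{equation}\label{eq:Delta}
\sum_{x\text{ central}}|\Delta[p](x)|\lesssim\sum_x|p(x)|.
\end{equation}
We will also use that the level averages of a monotone function are non-increasing. The next two facts are proved in Appendix A.

\begin{fact}\label{fact:count}
Let $s\ge1$. Then $2^{0.9n}\le W\le2^n$ and $\sum_xe^{3r_-(x)-6r_+(x)}\lesssim W$. In particular $|\K|\lesssim W$. Moreover $w_j\asymp\eps W$ for $k-2/\eps-2\le j\le k$.
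\end{fact}

\begin{fact}\label{fact:epsj}
If $s$ is sufficiently large and $x$ is central, then $\eps_{|x|}/\eps\le1-\omega(x)+(2r_-(x)+5)/s^2$.
\end{fact}

The derivative of $nH(\kappa)$ with respect to $\eps$ is $O(\eps n)$, which gives the following.

\begin{fact}\label{fact:shift}
If $\eps/2\le\eps'\le\eps$ and $\eps-\eps'\lesssim1/(\eps n)$, then $N_0(n,\eps')\asymp N_0(n,\eps)$.
\end{fact}

We can already derive the two corollaries from the theorems.

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
We have $2^{nH(\kappa)}=2^n\exp(-2s^2+O(\eps^2s^2))$. For $1\le s^2\le\ln n$ this gives $N^*/2^n\asymp ne^{-2s^2}/s^7$, which tends to zero exactly under the stated condition. Other values of $s$ follow because $N^*$ is non-increasing in $\eps$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:unate}]
The lower bound is Theorem \ref{thm:lower}. If $s<1$, the empirical distribution gives the upper bound. Otherwise $n\ge100$. Use $O(n^7)$ samples to estimate all coordinate marginals within $n^{-3}$, with probability $0.99$. If an estimate is more than $n^{-3}$ away from $1/2$, it reveals the orientation of that coordinate. In all later samples, replace every other coordinate by a uniform bit.

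For a unate distribution, replacing one coordinate moves the distribution by exactly the distance of its marginal from $1/2$. So the new distribution is within $2n^{-2}$ of the old one, and it is monotone in a known orientation. Learn it to error $\eps-2n^{-2}$ and use Fact \ref{fact:shift}.
\end{proof}

\section{Learning monotone probability distributions}

\begin{figure}[t]
\textbf{Learner for a monotone distribution $\rho$ drawn from a known prior on $\M$.}

\dotfill
\begin{enumerate}
\item Set $N=\left\lceil W\left(\frac1{\eps s^2}+\frac1{\eps^2s^4}\right)\right\rceil$, \ $\nu=\frac{W}{n^{14}}$, \ $\beta=\frac1{n^2W}$, \ $W'=\max\{W,|\K|\}$. Write $q(x)=1-e^{-\nu\rho(x)}$.
\item Generate $2N$ independent observations $O_t=(X_t,X'_t)$. Here $X_t\sim\rho$. Independently, $X'_t$ equals each $x\in\K$ with probability $q(x)^2/W'$, and equals $\bot$ otherwise.
\item Draw $\Poi(N)$ fresh samples, and let $c_x$ be the number of times $x$ appears.
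\item For $N\le t<2N$, let $\hat m_t$ and $\hat Q_t$ be the posterior means of $\rho$ and of $q^2/\nu^2$ given $O_1,\dots,O_t$. Set $\hat\phi_t(x)=\hat m_t(x)$ for $x\notin\K$, and for $x\in\K$ set
\[
\hat\phi_t(x)=\hat m_t(x)+\sigma\big(\hat m_t(x),\Delta[\hat m_t](x),\hat Q_t(x);c_x\big),
\]
where
\[
\sigma(m,\Delta,Q;c)=\delta\sin(uc-Nm\sin u),\quad \delta=\frac{(Q-m^2)_+}{5\Delta+\beta},\quad u=\frac1{\sqrt{1+Nm}+20N\Delta}.
\]
\item Let $\hat\phi$ be the average of the $\hat\phi_t$, and take its positive part. If the total mass exceeds one, scale it down. Otherwise add the missing mass anywhere. Output the resulting distribution $\hat\rho$.
\end{enumerate}
\dotfill
\caption{}\label{fig:learner}
\end{figure}

This section proves the upper bound.

\upperthm*

\begin{proof}
If $s$ is bounded by a constant, then $N_0\asymp2^n/\eps^2$ and the empirical distribution suffices. So for the rest of this section $s$, and hence $n$, is as large as we like. It is enough to reach error $\eps+C/(\eps n)$ for an absolute constant $C$. Indeed, we can then run the learner with parameter $\eps-2C/(\eps n)$ and use Fact \ref{fact:shift}.

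Round the values of a monotone distribution down to multiples of $2^{-10n}$ and put the leftover mass on $\emptyset$. This gives a member of $\M$ within distance $2^{-9n}$, and changes the law of $O(n2^n)$ samples by $o(1)$. So it suffices to succeed with probability $0.76$ on every member of $\M$. An output matters only through the set of members of $\M$ that are close to it, so this is a finite zero-sum game. By the minimax theorem, it suffices to succeed with probability $0.76$ when $\rho$ is drawn from an arbitrary known prior on $\M$.

The learner for a given prior is in Figure \ref{fig:learner}. Its parameter $N\asymp N_0$ satisfies
\begin{equation}\label{eq:N}
W/n\le N\le3nW,\qquad W/N\le\eps s^2,\qquad\sqrt{W/N}\le\eps s^2.
\end{equation}

To generate the $X'_t$, draw $\lceil N/\nu\rceil$ pairs of batches, each batch having $\Poi(\nu)$ samples. The events that a given point occurs in a given batch are independent and have probability $q(x)$. In round $t$, select each $x\in\K$ with probability $1/W'$, and select nothing with the remaining probability. The $j$th time $x$ is selected, set $X'_t=x$ if $x$ occurs in both batches of the $j$th pair. In all other cases set $X'_t=\bot$.

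A point is selected at most $2N/W$ times in expectation, whereas $N/\nu=n^{14}N/W\ge n^{13}$. By the Chernoff and union bounds, we run out of batches with probability $o(1)$. Likewise the learner needs more than $12N$ samples in total with probability $o(1)$. In either case it gives up. We may therefore analyze the idealized learner of the figure.

For each sign, let
\[
\Lambda_t^\pm=\E_c\sum_x\big(\pm(\rho(x)-\hat\phi_t(x))\big)_+,
\]
where the expectation is over the counts $c_x$ only. This is a function of $\rho$ and $O_1,\dots,O_t$. Correctness rests on the following claim, proved in Section \ref{sec:mainclaim}.

\begin{claim}\label{cl:main}
There is an absolute constant $C_1$ such that, for each sign, with probability at least $9/10$,
\[
\frac1N\sum_{t=N}^{2N-1}\Lambda_t^\pm\le\eps+\frac{C_1}{\eps n}.
\]
\end{claim}

Fix $\rho$ and observations for which both bounds hold. By convexity, $\sum_x(\pm(\rho(x)-\hat\phi(x)))_+$ has mean at most $\eps+C_1/(\eps n)$. Its terms are independent, only $O(W)$ of them are random, and $|\sigma|\le1/(\nu^2\beta)=n^{30}/W$. So its variance is $O(n^{60}/W)$, and with probability $1-o(1)$ both sums are at most $\eps+(C_1+1)/(\eps n)$.

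Taking the positive part of $\hat\phi$ increases neither sum. Adding mass does not increase the sum with sign $+$, and scaling down does not increase the sum with sign $-$. For the distribution $\hat\rho$, both sums equal $\TV(\rho,\hat\rho)$. Hence the learner succeeds with probability at least $4/5-o(1)$.
\end{proof}

\subsection{Main lemma}

\mainlemma*

Fix a stable ensemble. Write $m=\E\rho$, $e=\rho-m=\int F_\lambda\,d\lambda$ and $\Delta=\Delta[m]$. For central $x$ let $\xi(x)=(|e(x)|-\Delta(x))_+$. We first collect some basic properties.

\begin{claim}\label{cl:basic}
\begin{enumerate}
\item[(a)] $g(z)^3\le3y(z)$ for every $z$.
\item[(b)] $\int\|\E[F_\lambda F_\lambda(z)]\|_2\,d\lambda\le\sqrt{g(z)/D}$ for every $z$.
\item[(c)] $\|\E[F\chi]\|\le2\sqrt{\E\chi^2/D}$ for every real function $\chi$ of $\rho$.
\item[(d)] $\E\xi(x)^2\le n^{-450}/W^2$ for every central $x$.
\item[(e)] $\sum_{x\text{ central}}\Delta(x)\lesssim1$ and $\sum_{x\in\K}\Delta(x)\lesssim\eps$.
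\end{enumerate}
\end{claim}

\begin{proof}
(a) Keep only the coordinate $z$ in the norm, and drop $z$ from the notation. Then $y\ge\int(\int\E[F_\lambda F_{\lambda'}]\,d\lambda')^2d\lambda$. These covariances are nonnegative, and for $\lambda'<\lambda<\lambda''$,
\[
\E[F_\lambda F_{\lambda'}]\,\E[F_\lambda F_{\lambda''}]=a_\lambda(1-a_{\lambda'})\,a_{\lambda''}(1-a_\lambda)\ge v_{\lambda'}v_\lambda v_{\lambda''}.
\]
Integrating over ordered triples gives $y\ge2g^3/6$.

(b) The value $\rho(z)$ is a question, and it determines each $F_\lambda(z)$. So its gain is at least $\int\|\E[F_\lambda F_\lambda(z)]\|_2^2/v_\lambda(z)\,d\lambda$, the integral being over $v_\lambda(z)>0$. Apply Cauchy--Schwarz.

(c) Assume $\E\chi^2=1$. Round $\chi$ towards zero to a multiple of $2^{-n}$ and clip it to $[-2^n,2^n]$. The result $\chi'$ is a question with $\E\chi'^2\le1$, so $\|\E[F\chi']\|\le D^{-1/2}$. Also $\|\E[F(\chi-\chi')]\|\le2\E|\chi-\chi'|\le2^{2-n}\le D^{-1/2}$.

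(d) Let $e_L$ and $e_U$ be the averages of $e$ on $L(x)$ and $U(x)$. Monotonicity of $\rho$ and $m$ gives $e_U-\Delta(x)\le e(x)\le e_L+\Delta(x)$, so $\xi(x)^2\le e_L^2+e_U^2$. By stability $F_\lambda=0$ for $\lambda\ge1/D$. Hence $e_L=\langle F,\theta\rangle$ for a fixed vector with $\|\theta\|^2=1/(D|L(x)|)$. Then $\E e_L^2=\langle\E[Fe_L],\theta\rangle$, and (c) gives $\E e_L^2\le4/(D^2|L(x)|)$. The same holds for $U(x)$, and both sets have at least $n^{900}$ elements.

(e) The first bound is \eqref{eq:Delta}. Let $\mu_j$ be the average of $m$ on level $j$, with $\mu_{n+1}=0$. The sum of $\Delta$ on level $j$ is $w_j(\mu_{j-1000}-\mu_{j+1000})$. So $\sum_\K\Delta\lesssim\sum_iw_i(\mu_i-\mu_{i+1})$, where $k-\eps n-1000\le i\le k+1000$. For these $i$, Fact \ref{fact:epsj} gives $w_i\le4\eps_iB_i\lesssim\eps B_i$. Finally $\sum_{i=0}^nB_i(\mu_i-\mu_{i+1})=1$.
\end{proof}

For weights $p\ge0$, H\"older's inequality gives $\sum_zp(z)y(z)^{1/3}\le Y(\sum_zp(z)^3/W)^{1/3}$. Together with part (a) and Fact \ref{fact:count}, this shows that for every set $A$ of points,
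\begin{equation}\label{eq:holder}
\sum_zy(z)^{1/3}e^{-2r_+(z)}\lesssim Y,\qquad\sum_{|z|<k}g(z)e^{r_-(z)}\lesssim Y,\qquad\sum_{z\in A}g(z)\lesssim Y\Big(\frac{|A|}W\Big)^{1/3}.
\end{equation}

The next claim is the source of the leading term $\eps$.

\begin{claim}\label{cl:chain}
Let $a$ be a monotone function with values in $[0,1]$, and let $v=a(1-a)$. For an edge $x\subset x'$ of the cube let $\gamma(x,x')=(1-a(x))a(x')$. Then
\[
\sum_xv\Big(1+(a-\tau)^2+\frac\omega2\Big)\le(\eps+3e^{-n/8})\sum_xa+\sum_xv\,\frac{6r_-+15}{s^2}+\frac{36}n\sum_{\text{edges}}\gamma.
\]
\end{claim}

\begin{proof}
Take a uniformly random maximal chain $x_0\subset\dots\subset x_n$. Put $d_j=a(x_j)-a(x_{j+1})$ for $j<n$, $d_n=a(x_n)$, and $\alpha_j=(-1)^j\sqrt{B_j}$. The $d_j$ are nonnegative and sum to at most one. Therefore
\[
\sum_{j=1}^{n-1}\frac{w_j}{\eps_j}d_{j-1}d_j\le\sum_{i<j}d_id_j(\alpha_i-\alpha_j)^2\le\sum_jd_j\alpha_j^2=\sum_jw_ja(x_j).
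\]
Let $a^\downarrow(x)$ and $a^\uparrow(x)$ be the averages of $a$ over the neighbors of $x$ on levels $|x|-1$ and $|x|+1$. Put $\tilde v=(a^\downarrow-a)(a-a^\uparrow)$. Given $x_j$, the points $x_{j-1}$ and $x_{j+1}$ are independent, so taking expectations yields
\[
\sum_{x\text{ central}}\tilde v(x)/\eps_{|x|}\le\sum_xa(x).
\]
We have $0\le\tilde v\le v$, and for central $x$,
\[
\tilde v\ge v-(1-a)a^\uparrow-(1-a^\downarrow)a\ge v-\frac4n\sum_{\text{edges at }x}\gamma.
\]
By Fact \ref{fact:epsj}, $\eps/\eps_{|x|}\ge2-\eps_{|x|}/\eps\ge1+\omega-(2r_-+5)/s^2$ for central $x$. Points below level $n/4$ have $\omega=0$ and $r_-\ge s^2$. Points above level $3n/4$ carry at most an $e^{-n/8}$ fraction of $\sum a$, by monotonicity and Hoeffding's bound. Altogether,
\begin{equation}\label{eq:chain}
\sum_xv(1+\omega)\le\Big(\eps+\frac32e^{-n/8}\Big)\sum_xa+\sum_xv\,\frac{2r_-+5}{s^2}+\frac{12}n\sum_{\text{edges}}\gamma.
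\end{equation}

Now apply \eqref{eq:chain} to $a^*=a+v(\tau-a)$. The map $a\mapsto a^*$ is an increasing bijection of $[0,1]$, so $a^*$ is monotone. Both $a^*/a$ and $(1-a^*)/(1-a)$ lie in $[0.9,1.6]$. So the corresponding quantities satisfy $a^*\le2a$, $v/2\le v^*\le3v$ and $\gamma^*\le3\gamma$. Finally, since $1-\eps=2\tau$,
\[
v^*-\eps a^*=v-\eps a+(2-v)\,v\,(a-\tau)^2.
\]
The claim follows.
\end{proof}

We will apply this to $a=a_\lambda$, for which $\gamma(x,x')=\E[F_\lambda(x)F_\lambda(x')]$. The extra term on the left gives us control of
\[
b(z)=\int v_\lambda(z)(a_\lambda(z)-\tau)^2\,d\lambda,\qquad S=\sum_zb(z)\le1.
\]
When $b(z)$ is small, $F_\lambda(z)$ is nearly a multiple of $e(z)$. Points with $g(z)=0$ have $F_\lambda(z)=0$ and are ignored in the next two claims.

\begin{claim}\label{cl:res}
Let $R_\lambda(z)=F_\lambda(z)-v_\lambda(z)e(z)/g(z)$ and $\mathrm{res}(z)=\min\{g(z),\int\E R_\lambda(z)^2\,d\lambda\}$. At every central point,
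\[
\mathrm{res}\lesssim\sqrt{gb}+\Delta^{2/3}b^{1/3}+\sqrt{\E\xi^2}.
\]
\end{claim}

\begin{proof}
Consider only values of $\lambda$ with $v_\lambda>0$. We have
\[
R_\lambda=\frac{v_\lambda}g\int v_{\lambda'}\Big(\frac{F_\lambda}{v_\lambda}-\frac{F_{\lambda'}}{v_{\lambda'}}\Big)d\lambda',\qquad
\E\Big|\frac{F_\lambda}{v_\lambda}-\frac{F_{\lambda'}}{v_{\lambda'}}\Big|\le24\big(|a_\lambda-\tau|+|a_{\lambda'}-\tau|\big).
\]
To check the inequality, note that its left side is at most $4$. This suffices unless both $a_\lambda$ and $a_{\lambda'}$ lie in $[1/4,3/4]$. In that case the difference is at most $16|a_\lambda-a_{\lambda'}|$ when the two indicators agree. They disagree with probability $|a_\lambda-a_{\lambda'}|$, and then the difference is at most $8$.

By Cauchy--Schwarz, $\int\E|R_\lambda|\,d\lambda\lesssim\sqrt{gb}$. Next, $|R_\lambda|\le1+\Delta/g+v_\lambda\xi/g$, so
\[
R_\lambda^2\le2(1+\Delta/g)|R_\lambda|+(2v_\lambda\xi/g)^2.
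\]
Hence $\int\E R_\lambda^2\,d\lambda\lesssim\sqrt{gb}+\Delta\sqrt{b/g}+\E\xi^2/g$. To finish, use $\min\{g,\Delta\sqrt{b/g}\}\le\Delta^{2/3}b^{1/3}$ and $\min\{g,\E\xi^2/g\}\le\sqrt{\E\xi^2}$.
\end{proof}

\begin{claim}\label{cl:spectral}
Let $M_\lambda$ be deterministic symmetric matrices indexed by the cube, piecewise constant in $\lambda$, such that all diagonal entries of $\exp(M_\lambda)$ are at most $2$. Then
\[
\int\E\langle F_\lambda,M_\lambda F_\lambda\rangle\,d\lambda\lesssim1+Y+\sum_zg(z)r_+(z)+\Big(S^{1/3}+\sum_{|z|<n/4}g(z)\Big)\ln n.
\]
\end{claim}

\begin{proof}
Fix $\lambda$, and let $\Pi_t$ project onto the eigenvectors of $M_\lambda$ with eigenvalue above $t$. Then
\[
\langle F_\lambda,M_\lambda F_\lambda\rangle\le\int_0^\infty\|\Pi_tF_\lambda\|_2^2\,dt.
\]
Row $z$ of $\Pi_t$ has squared length $(\Pi_t)_{zz}\le2e^{-t}$. For any random vector $G$, write $\|\Pi_tF_\lambda\|_2^2=\langle F_\lambda-G,\Pi_tF_\lambda\rangle+\langle G,\Pi_tF_\lambda\rangle$. Bound the first term by $\frac12\|F_\lambda-G\|_2^2+\frac12\|\Pi_tF_\lambda\|_2^2$. Bound the expectation of the second by Cauchy--Schwarz in each row. This gives
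\begin{equation}\label{eq:proj}
\E\|\Pi_tF_\lambda\|_2^2\le\sum_z\Big(\E(F_\lambda(z)-G(z))^2+3e^{-t/2}\,\|\E[F_\lambda G(z)]\|_2\Big).
\end{equation}
Let $t_1(z)=\ln\big(e^{6r_+(z)}+y(z)/g(z)^3\big)$ and $t_2(z)=t_1(z)+200\ln n$. We choose $G$ depending on $t$ and $\lambda$:
\begin{itemize}
\item If $t<t_1(z)$, take $G(z)=0$.
\item If $t_1(z)\le t<t_2(z)$, take $G(z)=v_\lambda(z)e(z)/g(z)$ when $\mathrm{res}(z)<g(z)$, and $G(z)=0$ otherwise.
\item If $t\ge t_2(z)$, take $G(z)=F_\lambda(z)$.
\end{itemize}
By Cauchy--Schwarz, $\int v_\lambda(z)\|\E[F_\lambda e(z)]\|_2\,d\lambda\le\sqrt{g(z)y(z)}$. Integrate \eqref{eq:proj} over $t$ and $\lambda$, using this and Claim \ref{cl:basic}(b). The quantity in the claim is then at most
\[
\sum_z\Big(g\,t_1+200\ln n\cdot\mathrm{res}+6e^{-t_1/2}\sqrt{y/g}+6e^{-t_2/2}\sqrt{g/D}\Big).
\]

Since $\ln(1+p)\le3p^{1/3}$, we have $gt_1\le6gr_++3y^{1/3}e^{-2r_+}$. So \eqref{eq:holder} handles the first term. The third term is at most $6g$, which sums to at most $6$. The fourth is at most $6e^{-3r_+}\sqrt{g/W}$, which sums to $O(1)$ by Cauchy--Schwarz and Fact \ref{fact:count}.

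For the second term, use $\mathrm{res}\le g$ when $|z|<n/4$ or $6r_+(z)\ge200\ln n$. The remaining points are central, and by Fact \ref{fact:count} there are $O(n^{200}W)$ of them. By Claim \ref{cl:res}, Claim \ref{cl:basic}(d,e) and H\"older's inequality, their total $\mathrm{res}$ is $O(S^{1/3}+n^{-25})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:main}]
Fix $\lambda$ and call $x$ \textbf{good} if $a_\lambda(x)\in[1/4,3/4]$. Let $\mathbf A$ be the adjacency matrix of the cube. Let $\mathbf A'$ and $\mathbf D'$ be the adjacency and degree matrices of the subgraph formed by the edges with two good endpoints. Put
\[
M=\frac{\mathbf A^2}{4n},\qquad M'=\frac{\mathbf A'}8-\frac{\mathbf D'}{64}.
\]

Both matrices satisfy the hypothesis of Claim \ref{cl:spectral}. Each diagonal entry of $\exp(M)$ equals $\E\exp(Z^2/4n)\le\sqrt2$, where $Z$ is a sum of $n$ random signs. For $M'$, fix $z$ and let $p_t(x)=(t/8)^{\mathrm{dist}(x,z)}$ for $0\le t\le1$, so that $p_0$ is the indicator of $z$. At most $\mathrm{dist}(x,z)$ neighbors of $x$ are closer to $z$, and the contribution of the other neighbors to $M'p_t$ is cancelled by the degree term. Hence $M'p_t\le\partial_tp_t$ entrywise. The matrix $\exp((1-t)M')$ has nonnegative entries, so $\exp((1-t)M')p_t$ is entrywise non-decreasing in $t$. Comparing $t=0$ with $t=1$ gives $\exp(M')_{zz}\le1$.

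An edge with two good endpoints has $\gamma\ge1/16$. Its contribution to $\E\langle F_\lambda,M'F_\lambda\rangle$ is at least $\gamma/4-1/128\ge\gamma/8$. Since $\gamma\ge0$, the sum of $\gamma$ over all other edges is at most
\[
\sum_{x\text{ not good}}\E[F_\lambda(x)(\mathbf AF_\lambda)(x)]\le\frac n{1800}\sum_{x\text{ not good}}v_\lambda(x)+1800\,\E\langle F_\lambda,MF_\lambda\rangle.
\]
A point that is not good has $(a_\lambda-\tau)^2\ge1/25$. Insert these bounds in Claim \ref{cl:chain}, integrate over $\lambda$, and apply Claim \ref{cl:spectral}. For an absolute constant $C$,
\begin{multline*}
V+S+\frac12\sum g\omega\le\eps+3e^{-n/8}+\frac{15V+6\sum gr_-}{s^2}+\frac S2\\
+\frac Cn\Big(1+Y+\sum gr_++S^{1/3}\ln n+\ln n\sum_{|z|<n/4}g\Big).
\end{multline*}
We have $r_+/n\le2\eps\omega$, so the term with $r_+$ is absorbed on the left once $\eps_0\le1/(4C)$. By Young's inequality, $CS^{1/3}(\ln n)/n\le S/2+O(1/n)$. Points below level $n/4$ have $r_-\ge s^2$, so the last term is $O(\sum gr_-/s^2)$. Moving $15V/s^2$ to the left and dividing by $1-15/s^2$ proves the lemma.
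\end{proof}

\subsection{Correcting the mean}

We next analyze step 4 of the learner when it is given the exact moments of a stable ensemble.

\begin{claim}\label{cl:correct}
For a stable ensemble let $Q=\E q^2/\nu^2$. Given $\rho$, let $c_x\sim\Poi(N\rho(x))$. Put $\phi(x)=m(x)+\sigma(m(x),\Delta(x),Q(x);c_x)$ on $\K$, and $\phi=m$ elsewhere. For each sign,
\[
\E\sum_x\big(\pm(\rho(x)-\phi(x))\big)_+\le\min\Big\{V,\ \eps+O\Big(\frac1{\eps n}+\frac Yn+\frac Y{s^3}\Big)\Big\}+O(n^{-2}).
\]
\end{claim}

\begin{proof}
Fix $x$ and drop it from the notation. Call the term of $x$ on the left its \textbf{loss}. Let $h=\E e_+=\frac12\E|e|$. If $\tilde e$ is an independent copy of $e$, then $g=\frac12\E|e-\tilde e|$, so $h\le g\le2h$. Outside $\K$ the loss is $h\le g$.

Let $x\in\K$. From $e^2\le\Delta|e|+(\xi^2+e^2)/2$, Claim \ref{cl:basic}(d) and $q\le\nu\rho$ we get
\[
Q-m^2\le\E e^2\le4\Delta h+\beta^2.
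\]
If $h<\beta$, then $\delta\le\beta$ and the loss is at most $g+\beta$. These additions total $O(W\beta)=O(n^{-2})$.

Suppose $h\ge\beta$. Then $2h\le\Delta+\E\xi\le\Delta+\beta$, so $h\le\Delta$. Hence $\E e^2\le5\Delta h$ and $\delta\le h$. We show that
\begin{equation}\label{eq:gain}
\text{loss}\le g-Nu\delta h/8.
\end{equation}
Put $e'=\pm e$ and $\zeta=\pm\sin(uc_x-Nm\sin u)$. Let $[e']$ denote $e'$ clipped to $[-\delta,\delta]$. By convexity in $\zeta\in[-1,1]$,
\begin{equation}\label{eq:convex}
(e'-\delta\zeta)_+\le\frac{e'+\max\{|e|,\delta\}}2-\frac{\zeta\,(\delta+[e'])}2.
\end{equation}
For every real $p$ we have $\E|\tilde e-p|\ge|p|$, and therefore also $2\E|\tilde e-p|\ge\E|\tilde e|\ge2\delta$. So the first term on the right of \eqref{eq:convex} has mean at most $g$.

For the second term, $\E[\zeta\mid\rho]=\pm\psi(\rho(x))$, where
\[
\psi(p)=\mathrm{Im}\,\exp\big(Np(\cos u-1+i\sin u)-iNm\sin u\big).
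\]
Here $\psi(m)=0$, and $|\psi''|\le N^2u^2$ on $[0,\infty)$. Since $u\le1$ and $Nmu^2\le1$, we have $\psi'(m)=N\sin u\,\exp(-Nm(1-\cos u))\ge Nu/2$. Also $\E e'=0$ and $\E(e'[e'])\ge\delta(\E|e|-\delta)\ge\delta h$. Taylor's theorem now gives
\[
\E\big(\zeta(\delta+[e'])\big)\ge\frac{Nu\delta h}2-N^2u^2\delta\,\E e^2\ge Nu\delta h\Big(\frac12-5Nu\Delta\Big)\ge\frac{Nu\delta h}4.
\]
This proves \eqref{eq:gain}, and with it the bound $V+O(n^{-2})$.

Call $x\in\K$ \textbf{regular} if $h\ge\beta$ and $m,\Delta\le n^3/W$. At a regular point $\rho\le m+\Delta+\xi$ and $\xi\le1/D$, so $\E\rho^3\lesssim n^9/W^3$ and $\nu\E\rho^3\le\beta^2$. Since $q^2/\nu^2\ge\rho^2-\nu\rho^3$, we get $Q-m^2\ge4h^2-\beta^2\ge3h^2$, and so $\delta\ge h^2/(2\Delta)$. By \eqref{eq:gain}, the loss at a regular point is at most $g-Nug^3/(128\Delta)$.

We set these savings against the term $C\sum gr_-/s^2$ of Lemma \ref{lem:main}. Maximizing each summand over $g$ and then applying Cauchy--Schwarz,
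\[
\sum_{\text{regular}}\Big(\frac{Cgr_-}{s^2}-\frac{Nug^3}{128\Delta}\Big)\lesssim\frac1{s^3}\sum_\K\sqrt{\frac{\Delta\,r_-^3}{Nu}}\le\frac1{s^3}\Big(\sum_\K\Delta\Big)^{1/2}\Big(\sum_\K\frac{r_-^3}{Nu}\Big)^{1/2}.
\]
We have $1/(Nu)\le1/N+\sqrt{m/N}+20\Delta$. Fact \ref{fact:count} gives $\sum(r_-^3+r_-^6)\lesssim W$. So by Claim \ref{cl:basic}(e) and \eqref{eq:N},
\[
\sum_\K\frac{r_-^3}{Nu}\lesssim\frac WN+\sqrt{\frac WN}+\eps s^{3/2}\lesssim\eps s^2.
\]
The regular points therefore contribute $O(\eps/s^2)$.

It remains to bound $\sum gr_-/s^2$ over the other points. Within $\K$ we have $r_-\le s^2$. The points of $\K$ with $h<\beta$ contribute $O(n^{-2})$. There are $O(W/n^3)$ other irregular points in $\K$, and by \eqref{eq:holder} they contribute $O(Y/n)$. Points with $r_->\sqrt s$ satisfy $r_-\lesssim\exp(r_-)/s$, so by \eqref{eq:holder} they contribute $O(Y/s^3)$.
\end{proof}

The learner only has approximate moments. The following routine estimate is proved in Appendix A.

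\begin{claim}\label{cl:lip}
In Claim \ref{cl:correct}, suppose $\phi$ is computed from $\hat m$, $\Delta[\hat m]$ and $\hat Q$, where $\hat m$ and $\hat Q$ belong to a second ensemble, not necessarily stable. Let $\eta$ be the total variation distance between the laws of one observation $(X,X')$ under the two ensembles. Then the bound increases by at most $O(n^{74}\eta)$.
\end{claim}

\subsection{Proof of Claim \ref{cl:main}}\label{sec:mainclaim}

Fix a sign. Let $\PP$ be the joint law of $\rho$ and the observations, and let $\mathcal O_t=(O_1,\dots,O_t)$. Suppose the inequality of the claim fails with probability more than $1/10$. Let $\PP'$ be $\PP$ conditioned on failure, and let $\E'$ be its expectation. Then $\PP'\le10\,\PP$. We show that
\begin{equation}\label{eq:goal}
\frac1N\sum_{t=N}^{2N-1}\E'\Lambda^\pm_t\le\eps+O\Big(\frac1{\eps n}\Big),
\end{equation}
with a constant that does not depend on $C_1$. For large $C_1$ this is a contradiction.

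\paragraph{Making the posterior stable.}
We build a transcript. First reveal the list of all pairs $(x,\rho(x))$ with $\rho(x)>1/D$. It has at most $D$ entries, so it takes $2^{O(nD)}$ values. Then reveal the observations one at a time. Before the first observation and after each one, consider the law of $\rho$ under $\PP'$ given the transcript so far. While it has a question of gain more than $1/D$, choose one by a fixed rule and reveal the answer. Each answer shrinks the finite support, so this terminates.

Let $\mathcal T_t$ be the transcript after $t$ observations and the questions that follow them. It contains $\mathcal O_t$ and is a function of $(\rho,\mathcal O_t)$. The law of $\rho$ under $\PP'$ given $\mathcal T_t$ is a stable ensemble. Let $V_t$ and $Y_t$ be the $\PP'$-expectations of its parameters $V$ and $Y$.

By the law of total variance, revealing information never increases the variance in expectation. So $V_t$ is non-increasing. Each question lowers the variance by more than $1/D$ in expectation, so the expected number of questions is at most $D$.

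\paragraph{The learner does not need the answers.}
The $\PP'$-probability of the full transcript is a product of conditional probabilities: one for the list, one for each answer, and one for each observation. This product is at most $\PP'(\mathcal O_{2N})\le10\prod_t\PP(O_{t+1}\mid\mathcal O_t)$. Take logarithms and expectations. The list and the answers have total conditional entropy $O(nD)$, so
\[
\sum_{t<2N}\E'\,\KL\big(\PP'(O_{t+1}\mid\mathcal T_t)\,\big\|\,\PP(O_{t+1}\mid\mathcal O_t)\big)\lesssim nD.
\]
Let $\eta_t$ be the expected total variation distance between these two laws. By Pinsker's inequality and \eqref{eq:N}, the average of $\eta_t$ over $N\le t<2N$ is $O(\sqrt{nD/N})=O(n^{-99})$. Claims \ref{cl:correct} and \ref{cl:lip} give
\begin{equation}\label{eq:loss}
\E'\Lambda_t^\pm\le\min\Big\{V_t,\ \eps+O\Big(\frac1{\eps n}+\frac{Y_t}n+\frac{Y_t}{s^3}\Big)\Big\}+O(n^{-2}+n^{74}\eta_t).
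\end{equation}
The last term averages to $O(n^{-2})$.

\paragraph{Samples reduce the variance.}
Under $\PP'$ the point $X_{t+1}$ need not have law $\rho$. Let $\rho'_t$ be its law given $(\rho,\mathcal O_t)$, and let $K_t=\E'\,\KL(\rho'_t\|\rho)$. By the chain rule, $\sum_tK_t\le\KL(\PP'\|\PP)<3$. Call $t$ \textbf{typical} if $K_t\le n^2/N$. At most $3N/n^2$ times are not typical.

Condition on $\mathcal T_t$, so that $\rho'_t$ is a function of $\rho$, and work in the resulting stable ensemble. Revealing $X_{t+1}$ lowers the variance in expectation by
\[
\sum_z\frac{\|\E[F\rho'_t(z)]\|^2}{\E\rho'_t(z)}\ge\Big(\sum_z\|\E[F\rho'_t(z)]\|\Big)^2.
\]
If $\rho(z)$ is constant then $y(z)=0$. Otherwise $\rho(z)\le1/D$. Put $d(z)=\sqrt{\rho'_t(z)}-\sqrt{\rho(z)}$, so that $\rho'_t-\rho=d^2+2d\sqrt\rho$. Using $\|F\|\le2$ and Claim \ref{cl:basic}(c),
\[
\sqrt{y(z)}\le\|\E[F\rho'_t(z)]\|+2\,\E d(z)^2+\frac4D\sqrt{\E d(z)^2}.
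\]
Sum over $z$, average over $\mathcal T_t$, and use $\sum_zd(z)^2\le\KL(\rho'_t\|\rho)$. We obtain
\[
\E'\sum_z\sqrt{y(z)}\le\sqrt{V_t-V_{t+1}}+2K_t+\frac4D\sqrt{2^nK_t}.
\]
At a typical time, the last two terms multiplied by $\sqrt W$ total at most $2^{-n/3}$, because $W\ge2^{0.9n}$. By Jensen's inequality, every typical $t$ satisfies
\begin{equation}\label{eq:Y}
Y_t\le\big(W(V_t-V_{t+1})\big)^{1/3}+2^{-n/5}.
\end{equation}

\paragraph{The first $N$ observations.}
Lemma \ref{lem:main} and \eqref{eq:holder} give $V_t\le\eps+O(1/(\eps n)+Y_t/s^2)$. Let $\mathcal E_t=(V_t-\eps-C_2/(\eps n))_+$ for a large absolute constant $C_2$. This sequence is non-increasing. By \eqref{eq:Y}, $\mathcal E_t^3\lesssim W(V_t-V_{t+1})/s^6$ at typical times.

If in addition $\mathcal E_{t+1}>0$, then $\mathcal E_{t+1}\le\mathcal E_t-\Omega(s^6/W)\mathcal E_t^3$, and so $\mathcal E_{t+1}^{-2}\ge\mathcal E_t^{-2}+\Omega(s^6/W)$. At least half of the first $N$ times are typical. Therefore
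\[
\mathcal E_N\lesssim s^{-3}\sqrt{W/N}.
\]

\paragraph{The last $N$ observations.}
We bound the minimum in \eqref{eq:loss} for $N\le t<2N$. If $\mathcal E_t=0$, it is at most $\eps+C_2/(\eps n)$.

Let $I$ be the set of typical times in this range with $\mathcal E_{t+1}>0$. Then $\sum_{t\in I}(V_t-V_{t+1})\le\mathcal E_N$. By \eqref{eq:Y} and H\"older's inequality,
\[
\frac1N\sum_{t\in I}Y_t\le\Big(\frac{W\mathcal E_N}N\Big)^{1/3}+2^{-n/5}\lesssim\frac1s\sqrt{\frac WN}+2^{-n/5}\lesssim\min\{\sqrt\eps,\ \eps s\},
\]
where the last step is \eqref{eq:N}. So the terms $Y_t/n+Y_t/s^3$ with $t\in I$ add $O(1/n+\eps/s^2)$ to the average.

At most $3N/n^2+1$ times remain, and at each of them the minimum is at most $V_t\le1$. This proves \eqref{eq:goal}, and hence Claim \ref{cl:main} and Theorem \ref{thm:upper}. \qed

\section{A lower bound on learning}

We hide independent bits on about $1/\eps$ consecutive levels and argue bit by bit, as in Assouad's method \cite{Assouad}. Hard instances placed on the boundary of a Hamming ball were used for testing in \cite{AGPRY}.

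\lowerthm*

\begin{proof}
The theorem follows from the next claim.

\begin{claim}\label{cl:lower}
Let $\eps$ be at most a sufficiently small absolute constant $\eps_*$, and let $s\ge1$. There is a number $Z\asymp W/\eps$ with the following property. For every $K\ge0$, with $Z'=Z+K2^n$,
\[
N^*(n,\eps Z/Z')\gtrsim Z'\max\Big\{\frac1{s^2},\ \frac{K+1/\eps}{s^4}\Big\}.
\]
\end{claim}

Take $\eps_0\le\eps_*$. If $s\ge1$, use the claim with $K=0$.

If $s<1$ and $n\ge\eps_*^{-2}$, use the claim with $n^{-1/2}$ in place of $\eps$. Then $Z\asymp2^n\sqrt n$. Choose $K$ so that $n^{-1/2}Z/Z'=\eps$. This makes $Z'\asymp2^n/\eps$ and $K+\sqrt n\asymp1/\eps$, so the bound is $\Omega(2^n/\eps^2)$.

If $n<\eps_*^{-2}$, we only need $\Omega(1/\eps^2)$. That many samples are required to distinguish the uniform distribution from the product distribution in which one marginal is changed to $1/2+3\eps$.
\end{proof}

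\begin{proof}[Proof of Claim \ref{cl:lower}]
Let $J$ consist of the $\lceil1/\eps\rceil$ consecutive levels ending at $j_1=\lfloor k-1/\eps\rfloor$. Call the points on these levels \textbf{free}, and let $P$ be their number. By Fact \ref{fact:count}, each of these levels has $\Theta(\eps W)$ points, so $P\asymp W$. Give each free point an independent bit $b(x)$ with mean $\tau$. Let
\[
f(x)=K+\sum_{j\in J}\big(\mathbf 1_{|x|<j}+b(x)\mathbf 1_{|x|=j}\big),\qquad\rho=\frac f{\sum_xf(x)}.
\]
Each summand is monotone, so $\rho$ is monotone. We have $\E\sum_xf(x)=Z'$, where $Z=\sum_{j\in J}(B_{j-1}+\tau w_j)$.

Note that $k/(n-2k)=\tau^2/\eps$ and $n-2k\le2\eps n$. Comparing with a geometric series, for $j\in J$,
\[
\frac{B_{j-1}}{w_j}\le\frac j{n-2j+1}\le\frac k{n-2k+2/\eps}\le\frac{\tau^2}\eps\cdot\frac{s^2}{1+s^2}.
\]
Since $\eps\tau+\tau^2=\tau(1-\tau)$, this gives
\begin{equation}\label{eq:margin}
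\tau(1-\tau)P\ge\eps Z+\frac{\tau^2P}{1+s^2}.
\end{equation}
So $Z\lesssim W/\eps$. Also $Z\ge\sum_{j\in J}(j_1-j)w_j\gtrsim W/\eps$. For small $\eps_*$ it follows that $\sum_xf(x)\ge Z'-P\ge Z'/2$ always.

Suppose a learner reaches error $\eps Z/Z'$ with $N$ samples, and put $\nu=20N/Z'$. Draw independent counts $\Poi(\nu f(x))$. With probability at least $0.99$ they supply $N$ independent samples from $\rho$. So the learner, run on these counts, succeeds with probability at least $0.65$.

Given the counts, the bits remain independent. Let $a(x)$ be the posterior mean of $b(x)$, and put $i=K+j_1-|x|$. Then
\[
\E|a(x)-\tau|=2\tau(1-\tau)\,\TV\big(\Poi(\nu i),\Poi(\nu(i+1))\big)\le\min\Big\{\nu,\sqrt{\frac\nu{i+1}}\Big\},
\]
by coupling and by Pinsker's inequality respectively. Sum over the levels of $J$ and apply Markov's inequality. With probability at least $0.9$,
\begin{equation}\label{eq:info}
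\sum_{x\text{ free}}|a(x)-\tau|\lesssim P\min\Big\{\nu,\sqrt{\frac\nu{K+1/\eps}}\Big\}.
\end{equation}

Fix the counts and the output $\hat\rho$. Let $\ell(t)=(1-\tau)t_++\tau t_-$. This function is nonnegative and $1$-Lipschitz, and $\TV(\rho,\hat\rho)=\sum_x\ell(\rho(x)-\hat\rho(x))$. Hence
\[
Z'\,\TV(\rho,\hat\rho)\ge\sum_{x\text{ free}}\ell\big(f(x)-Z'\hat\rho(x)\big)-\Big|\sum_xf(x)-Z'\Big|.
\]
Whatever $\hat\rho(x)$ is, the term of $x$ has conditional mean at least
\[
\min\{(1-\tau)a(x),\ \tau(1-a(x))\}\ge\tau(1-\tau)-|a(x)-\tau|.
\]
These terms are conditionally independent, and each has range at most one. Apply Chebyshev's inequality conditionally to their sum, and unconditionally to $\sum_xf(x)$. By \eqref{eq:margin}, with probability at least $0.98$,
\[
Z'\,\TV(\rho,\hat\rho)\ge\eps Z+\frac{\tau^2P}{1+s^2}-\sum_{x\text{ free}}|a(x)-\tau|-10\sqrt P.
\]
Since $P\gtrsim2^{0.9n}$ and $n\ge\eps_*^{-2}$, the term $10\sqrt P$ is at most half of $\tau^2P/(1+s^2)$. If the minimum in \eqref{eq:info} were below a small constant times $1/s^2$, the learner would fail with probability at least $0.88$. Therefore $\nu\gtrsim1/s^2$ and $\nu\gtrsim(K+1/\eps)/s^4$, as claimed.
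\end{proof}

\section{Appendix A}

\subsection{Proof of Fact \ref{fact:count}}

We have $\kappa\in[0.4,0.5]$ and $1\le s\le\sqrt n/10$, which gives the bounds on $W$. Let $\alpha=\ln\frac{1-\kappa}\kappa=2\ln\frac{1+\eps}{1-\eps}\in[4\eps,5\eps]$. Then
\[
w_j=2^{nH(\kappa)}e^{\alpha(j-k)}\Pr[\mathrm{Bin}(n,\kappa)=j].
\]
By Stirling's formula the probability is $O(1/\sqrt n)$ for all $j$, and $\Theta(1/\sqrt n)$ when $|j-k|\le3\sqrt n$. Since $2^{nH(\kappa)}/\sqrt n=\eps W$ and $2/\eps+2\le3\sqrt n$, the estimate for $w_j$ follows. Level $j$ contributes $O(\eps We^{-\eps|j-k|})$ to $\sum_xe^{3r_-(x)-6r_+(x)}$, and these contributions sum to $O(W)$. \qed

\subsection{Proof of Fact \ref{fact:epsj}}

Let $G(p)=\frac{\sqrt{1-p}-\sqrt p}{\sqrt{1-p}+\sqrt p}$. Then $G(\kappa)=\eps$ and
\[
G'(p)=-\frac1{\sqrt{p(1-p)}\,(\sqrt p+\sqrt{1-p})^2},
\]
which lies in $[-2,-1]$ for $1/5\le p\le4/5$.

Let $j=|x|$, and let $\bar\jmath$ be the mean level of a uniform point on levels $0,\dots,j$. Since $B_{j-1}=\sum_{i\le j}w_i\frac i{n-i+1}$, Jensen's inequality gives $B_{j-1}/B_j\ge\bar\jmath/(n+1-\bar\jmath)$. Equivalently, $\eps_j\le G(\bar\jmath/(n+1))$.

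Suppose first that $j\le k+\eps n/2$, so that $n-2j\ge\eps n/2$. For all $i\le j$ we have $B_{i-1}/B_i\le j/(n-j+1)$. Summing a geometric series gives $j-\bar\jmath\le j/(n-2j+1)\le1/\eps$. So $\bar\jmath/(n+1)\ge j/n-2/(\eps n)$, and
\[
G\Big(\frac{\bar\jmath}{n+1}\Big)\le\eps-\frac{(j-k)_+}n+\frac{2(k-j)_+}n+\frac4{\eps n}.
\]
Dividing by $\eps$ gives the fact with $4$ in place of $5$.

For larger $j$, note that $\bar\jmath$ increases with $j$. So the bound for level $\lfloor k+\eps n/2\rfloor$ still applies. It gives $\eps_j/\eps\le1/2+1/(\eps n)+4/s^2\le1/2+5/s^2$. \qed

\subsection{Proof of Claim \ref{cl:lip}}

Use the rescaled variables $m_0=Wm$, $\Delta_0=W\Delta$ and $Q_0=W^2Q$. They are nonnegative, and $Q_0\le W^2/\nu^2=n^{28}$. Then
\[
W\delta=\frac{(Q_0-m_0^2)_+}{5\Delta_0+n^{-2}}.
\]
This is at most $n^{30}$, vanishes for $m_0\ge n^{14}$, and has partial derivatives $O(n^{32})$. By \eqref{eq:N}, the partial derivatives of $u$ are $O(n)$. Where $m_0\le n^{14}$, those of the phase $uc-Nm\sin u$ are therefore $O(n(c+n^{15}))$. So $W\sigma$ is Lipschitz in $(m_0,\Delta_0,Q_0)$ with constant $O(n^{31}(c+n^{15}))$.

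For $x\in\K$, let $d(x)$ be the $\ell_1$ distance between the two rescaled triples, and let $\sigma$ and $\hat\sigma$ be the two corrections. If $m_0\le n^{14}+1$, then $\E c_x=Nm(x)\lesssim n^{15}$, so $\E|\sigma-\hat\sigma|\lesssim n^{46}d(x)/W$. Otherwise $\sigma=0$, and either $\hat\sigma=0$ or $d(x)\ge1$, so the same bound holds.

Under an ensemble, $X$ has law $m$, and $\Pr[X'=x]=\nu^2Q(x)/W'$ for $x\in\K$. Hence $\sum_x|m-\hat m|\le2\eta$ and $W\sum_\K|Q-\hat Q|\lesssim n^{28}\eta$. By \eqref{eq:Delta}, $\sum_\K|\Delta[m]-\Delta[\hat m]|\lesssim\eta$. Thus $\sum_\K d(x)/W\lesssim n^{28}\eta$, and the two estimates differ by $O(n^{74}\eta)$ in expected $\ell_1$ distance. \qed

\end{document}
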